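# Optimal Learning Rates and Iteration Counts for Kernel Partial Least Squares in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel partial least squares (KPLS) is computed by a short recurrence whose iterates drift away from their exact values once rounding errors are present. We analyze the computed iterates. Suppose that the regression function has regularity $r\ge1/2$ and that the effective dimension has exponent $s$. With $N$ samples, at most $m$ iterations and $b\ge C\log N$ bits of accuracy, the iterate selected by cross-validation has squared error of order at most
$$N^{-\frac{2r}{2r+s}}+\big(m^2\min\{m,b\}^{1/s}\big)^{-2r}.$$
The first term is the minimax rate, and we prove that the second is sharp for worst-case rounding errors. Thus logarithmically many bits preserve the statistical optimality of KPLS, while polynomially many are needed to guarantee its speed. The proofs rest on a two-way stepping stone between rounded iterations and exact iterations on a blurred spectrum. One direction is a form of Greenbaum's theorem, and the other is its converse.

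**Keywords** Learning theory · Kernel partial least squares · Conjugate gradients · Finite precision · Cross-validation

**Mathematics Subject Classification** 68T05 · 65F10 · 65G50 · 41A10

## 1 Introduction

*Partial least squares* [26] regresses an output on a few components built from the inputs and outputs together. Its kernel version, KPLS [22], is a conjugate gradient method regularized by early stopping. Let $K$ be a Mercer kernel on a compact metric space $\mathscr X$, with reproducing kernel Hilbert space $(\mathscr H_K,\|\cdot\|_K)$. Given $\{(x_i,y_i)\}_{i=1}^n$, equip $\mathbb R^n$ with the inner product $\langle\mathbf u,\mathbf v\rangle=\mathbf u^T\mathbf v/n$, and put
$$Sf=(f(x_i))_{i=1}^n,\qquad S^*\mathbf c=\frac1n\sum_{i=1}^nc_iK(\cdot,x_i),\qquad A=SS^*,\qquad \hat L=S^*S .$$
Here $A$ is the Gramian matrix divided by $n$, and $\hat L$ is the empirical integral operator. The $j$-th KPLS estimator is $S^*\mathbf c_j$, where
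$$\mathbf c_j\in\arg\min\big\{\|\mathbf y-A\mathbf c\|:\ \mathbf c\in\operatorname{span}\{\mathbf y,A\mathbf y,\dots,A^{j-1}\mathbf y\}\big\}.\tag{1}$$

Blanchard and Krämer proved that KPLS is universally consistent [1] and obtained rates for a variant [2]. Lin and Zhou [16] proved that KPLS with cross-validation attains the optimal learning rate. Later work treats random projections [15] and residual-based stopping [13].

All these results assume exact arithmetic. The short recurrence that makes KPLS cheap loses orthogonality as soon as it has resolved one eigenvalue accurately [21], and this happens early when the eigenvalues decay. From then on, the computed vectors need not be close to (1). Experience with inverse problems suggests that good iterates are only delayed [11], but we know of no learning rate for the computed estimator.

This paper proves that the optimal rate survives rounding and determines the worst-case delay up to a constant factor. Our main tool identifies rounded runs with exact runs in which each eigenvalue of $A$ is spread over a tiny interval. Both the upper and the lower bound then become problems about polynomials on a union of such intervals.

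## 2 Main Results

Let $D$ consist of $N=2n\ge4$ independent draws from a probability measure $\rho$ on $\mathscr X\times\mathbb R$. Denote its marginal by $\rho_X$, its regression function by $f_\rho$, and the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$. We assume bounded outputs and rescale so that $|y|\le1$ and $K(x,x)\le1$. Let $\pi$ denote truncation to $[-1,1]$. Split $D$ into halves $D_1$ and $D_2$, and form $S$, $A$, $\hat L$ and $\mathbf y$ from $D_1$.

**Definition 1** Let $1\le m\le n$ and $b>0$. Write $u\doteq v$ if $\|u-v\|\le2^{-b}$. A *$b$-bit run* with budget $m$ starts from $\mathbf c_0=0$ and $\mathbf r_0\doteq\mathbf y$. At step $j$ it takes a number $\gamma_j\doteq\langle\mathbf r_j,A\mathbf r_j\rangle$. If $j=m$ or $\gamma_j<n^{-2}$, it stops and sets $J=j$. Otherwise it takes $\mathbf d_j,a_j,\mathbf c_{j+1},\mathbf r_{j+1}$ with
$$\mathbf d_j\doteq\mathbf r_j+\frac{\gamma_j}{\gamma_{j-1}}\mathbf d_{j-1},\qquad a_j\|A\mathbf d_j\|^2\doteq\gamma_j,\qquad\mathbf c_{j+1}\doteq\mathbf c_j+a_j\mathbf d_j,\qquad\mathbf r_{j+1}\doteq\mathbf r_j-a_jA\mathbf d_j.\tag{2}$$
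Terms with index $-1$ are omitted. The outputs are $f_j=S^*\mathbf c_j$ for $0\le j\le J$.

Without errors, (2) is the usual recurrence for (1). The errors may depend on $D_1$ in any measurable way. Floating point arithmetic with $b+O(\log N)$ bits produces a $b$-bit run (Remark 1 below).

**Definition 2** The stopping index $m^*$ is any $j\in\{0,\dots,J\}$ whose validation error $\frac1n\sum_{(x,y)\in D_2}(\pi f_j(x)-y)^2$ is within $1/N$ of the smallest one.

Let $L_Kf=\int f(x)K(\cdot,x)\,d\rho_X$. As in [16], we impose a regularity condition and a complexity condition:
$$f_\rho=L_K^rh_\rho,\qquad\|h_\rho\|_\rho\le R,\tag{3}$$
$$\mathscr N(\lambda):=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-s},\qquad\forall\lambda>0.\tag{4}$$
Here $r\ge1/2$ and $0<s\le1$. The constants $c,C,C_*,N_0$, and those implied by $\lesssim$, depend only on $r,s,R,C_0$. Put
$$\Lambda(m,b)=m^2\min\{m,b\}^{1/s}.$$
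The following two theorems are proved in Section 5.

**Theorem 1** *Assume (3) and (4), and let $b\ge C_*\log N$. Every $b$-bit run with budget $m$ satisfies*
$$E\,\|\pi f_{m^*}-f_\rho\|_\rho^2\le C\Big(N^{-\frac{2r}{2r+s}}+\Lambda(m,b)^{-2r}\Big).\tag{5}$$

The first term is the minimax rate [3,4]. The second is attained whenever it is the larger one.

**Theorem 2** *Let $N\ge N_0$, $b\ge C_*\log N$ and $\Lambda(m,b)\le N^{1/(2r+s)}$. There exist $\mathscr X$, $K$ and $\rho$ satisfying (3) and (4) with the following property. With probability at least $1/2$, the sample $D_1$ admits a $b$-bit run with budget $m$ for which*
$$\min_{0\le j\le J}\|\pi f_j-f_\rho\|_\rho^2\ge c\,\Lambda(m,b)^{-2r}.$$

Solving $\Lambda(m,b)=N^{1/(2r+s)}$ gives the cost of optimal learning.

**Corollary 1** *For $b\ge C_*\log N$, the budget that is necessary and sufficient for all $b$-bit runs to attain the rate $N^{-2r/(2r+s)}$, uniformly under (3) and (4), is*
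$$m\asymp\max\Big\{N^{\frac{s}{(2r+s)(1+2s)}},\ N^{\frac1{4r+2s}}\,b^{-\frac1{2s}}\Big\}.\tag{6}$$

Exact arithmetic is a $b$-bit run for every $b$, so Theorem 1 recovers the rate in expectation of [16] for KPLS. That paper locates a good iterate within $O(N^{1/(2r+s)})$ steps, which is $O(N^{2/3})$ when $r=s=1/2$. In this example (6) gives $N^{1/6}$ steps when $b\gtrsim N^{1/6}$, and $N^{1/3}/\log N$ steps when $b\asymp\log N$.

The first term of (6) corresponds to classical exact-arithmetic counts for deterministic problems [7, Chapter 7], [25]. The factor $N^{1/(4r+2s)}$ is the count for accelerated linear methods [20]. At logarithmic precision, the guaranteed advantage of KPLS over these methods is therefore only logarithmic.

The closest results on rounding come from numerical linear algebra. Greenbaum [8] showed that perturbed conjugate gradient recurrences behave like exact ones for a larger matrix with clustered eigenvalues. Greenbaum and Strakoš [9] found experimentally that this model predicts real computations. Musco, Musco and Sidford [17] proved a degree lower bound for polynomials on clusters, which limits what Greenbaum's estimate can yield. Theorem 3(b) below, which appears to be new, turns such polynomial bounds into lower bounds for the iteration itself.

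Our results have two limitations. Theorem 2 concerns worst-case normwise errors in the short recurrence (2), and makes no claim about a particular hardware rounding rule or about reorthogonalized variants. Also, $C_*$ is not optimized, so Theorem 1 is not a numerical guarantee for double precision.

## 3 Stepping Stone between Rounded and Exact KPLS

From now on $\varepsilon=2^{-b}$, $\delta=\varepsilon^{1/10}$, and $b\ge C_*\log N$ with $C_*$ sufficiently large. We write $u\approx v$ if $\|u-v\|\le n^C\varepsilon$ for an absolute constant $C$. This section uses only $0\le A\le I$ and $\|\mathbf y\|\le1$.

The computed scalars define polynomials through the *exact* recurrence
$$p_0=1,\qquad w_j=p_j+\frac{\gamma_j}{\gamma_{j-1}}w_{j-1},\qquad p_{j+1}(t)=p_j(t)-a_jt\,w_j(t)\qquad(j<J).\tag{7}$$
Let $(\sigma_i,\phi_i)_{i=1}^n$ be orthonormal eigenpairs of $A$. Let $\mu$ be the measure with mass $\sigma_i\langle\mathbf y,\phi_i\rangle^2$ at $\sigma_i$.

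**Theorem 3** (a) *For every $b$-bit run with $J\ge1$ there is a positive measure $\tilde\mu$, supported within distance $\delta$ of the spectrum of $A$, such that*
$$\int p_j^2\,d\tilde\mu=\gamma_j\quad(j<J),\qquad\int p_ip_j\,d\tilde\mu=0\quad(i<j\le J).\tag{8}$$
*Moreover, $|\int\varphi\,d\tilde\mu-\int\varphi\,d\mu|\le\delta$ for every $1$-Lipschitz function $\varphi:\mathbb R\to[-1,1]$.*

(b) *Conversely, let $\tilde A=\bigoplus_{i=1}^n\tilde A_i$ and $\tilde{\mathbf y}=\bigoplus_{i=1}^n\tilde{\mathbf y}_i$ be a block diagonal matrix and a vector with*
$$0\le\tilde A\le I,\qquad\|\tilde A_i-\sigma_iI\|\le\varepsilon^3,\qquad\|\tilde{\mathbf y}_i\|=|\langle\mathbf y,\phi_i\rangle|.$$
*Run (2) exactly on $(\tilde A,\tilde{\mathbf y})$, with budget $m$ and threshold $n^{-2}$. Then some $b$-bit run on $(A,\mathbf y)$ has the same $J$, $a_j$ and $\gamma_j$. It satisfies $\|\mathbf y-A\mathbf c_j\|^2\approx\|p_j(\tilde A)\tilde{\mathbf y}\|^2$ for $j\le J$.*

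Part (a) is in substance Greenbaum's theorem [8]; see also [14]. We give a different proof that applies directly to (2). It starts from the fact that relations between neighbouring steps survive rounding, in the spirit of [21,23].

For $\tau=j+\alpha$ with $j<J$ and $0<\alpha\le1$, define $\mathbf c_\tau$, $f_\tau$ and $p_\tau$ by linear interpolation between the indices $j$ and $j+1$, as in [13].

**Lemma 1** *For $j\le J$ we have $\|\mathbf r_j\|\le2$ and $\mathbf r_j\approx\mathbf y-A\mathbf c_j$. For $j<J$, the numbers $\gamma_j,a_j,\|\mathbf d_j\|,\|A\mathbf d_j\|$ lie in $[n^{-C},n^C]$, we have $\langle\mathbf r_{j+1},A\mathbf r_j\rangle\approx0$, and*
$$\|\mathbf y-A\mathbf c_{j+\alpha}\|^2\approx\|\mathbf y\|^2-\sum_{i<j}a_i\gamma_i-(2\alpha-\alpha^2)a_j\gamma_j.\tag{9}$$

*Proof* The vector $\mathbf r_j+A\mathbf c_j$ changes by at most $2\varepsilon$ per step, so $\mathbf r_j\approx\mathbf y-A\mathbf c_j$.

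Suppose that $j<J$ and $\|\mathbf r_i\|\le2$ for $i\le j$. Then $n^{-2}\le\gamma_i\le5$. Dividing the first relation in (2) by $\gamma_j$ and summing gives
$$\mathbf d_j/\gamma_j\approx\sum_{i\le j}\mathbf r_i/\gamma_i.\tag{10}$$
Hence $\|\mathbf d_j\|\le n^C$. For $i<j$, (2) also gives
$$\frac{\langle\mathbf r_{i+1},A\mathbf d_{i+1}\rangle-\gamma_{i+1}}{\gamma_{i+1}}\approx\frac{\langle\mathbf r_{i+1},A\mathbf d_i\rangle}{\gamma_i}\approx\frac{\langle\mathbf r_i,A\mathbf d_i\rangle-\gamma_i}{\gamma_i}.$$
The last quantity is $\approx0$ for $i=0$, and the errors add. Thus $\langle\mathbf r_j,A\mathbf d_j\rangle\approx\gamma_j$. It follows that $\|A\mathbf d_j\|\ge\gamma_j/4$, that $a_j\in[n^{-C},n^C]$, and that
$$\|\mathbf r_j-\alpha a_jA\mathbf d_j\|^2\approx\|\mathbf r_j\|^2-(2\alpha-\alpha^2)a_j\gamma_j.$$
None of the constants depends on $j$. Summation gives $\|\mathbf r_{j+1}\|\le2$, which closes the induction, and also gives (9).

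Finally, let $h_0=0$ and $h_j=\langle A\mathbf d_j,A\mathbf d_{j-1}\rangle/\gamma_{j-1}$. By (2),
$$\langle\mathbf r_{j+1},A\mathbf r_j\rangle\approx\gamma_j-a_j\langle A\mathbf d_j,A\mathbf r_j\rangle\approx a_j\gamma_jh_j.$$
If $j+1<J$, then also
$$a_j\gamma_jh_{j+1}\approx\langle A\mathbf r_{j+1},\mathbf r_j-\mathbf r_{j+1}\rangle+\gamma_{j+1}\approx\langle\mathbf r_{j+1},A\mathbf r_j\rangle.$$
So $h_{j+1}\approx h_j$. Hence every $h_j\approx0$, which proves the remaining claim. □

*Remark 1* The proof bounds the inputs of each operation by $n^C$, and each divisor from below by $n^{-C}$, using only earlier operations. By induction and the standard bounds for inner products [12, Chapter 3], floating point arithmetic with unit roundoff $n^{-C}2^{-b}$ therefore yields a $b$-bit run, barring overflow and underflow. Rounding of the labels and kernel values is covered as well, since $A$ and $\mathbf y$ in Definition 1 are the exact ones.

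The next proposition is proved in the appendix.

**Proposition 1** *Let $\mathbf v_0,\mathbf v_1,\dots$ be a finite or infinite sequence of unit vectors with $\langle\mathbf v_j,\mathbf v_{j+1}\rangle=0$. Let $T$ be a Jacobi matrix with diagonal entries $\alpha_j\in[-2,2]$ and off-diagonal entries $\beta_j\in(0,2]$. Suppose that*
$$A\mathbf v_j=\beta_{j-1}\mathbf v_{j-1}+\alpha_j\mathbf v_j+\beta_j\mathbf v_{j+1}+\mathbf e_j,\qquad\sum_j\|\mathbf e_j\|\le\varepsilon_1,\tag{11}$$
*where absent vectors are zero and $\varepsilon_1>0$ is below a small absolute constant. Then the spectrum of $T$ lies within $C\varepsilon_1^{1/8}$ of that of $A$. For every $1$-Lipschitz $\varphi:\mathbb R\to[-1,1]$,*
$$|\varphi(T)_{00}-\langle\mathbf v_0,\varphi(A)\mathbf v_0\rangle|\le C\varepsilon_1^{1/8}.$$

*Proof of Theorem 3.* (a) Eliminating $w_j$ from (7) gives
$$t\,p_j=\frac{p_j-p_{j+1}}{a_j}-\frac{\gamma_j}{\gamma_{j-1}}\,\frac{p_{j-1}-p_j}{a_{j-1}}.\tag{12}$$
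The vectors $\mathbf r_j$ satisfy the same relation up to $\approx$, with $A$ in place of $t$. Put
$$\alpha_j=\frac1{a_j}+\frac{\gamma_j}{\gamma_{j-1}a_{j-1}}\quad(j<J),\qquad\beta_j=\frac1{a_j}\sqrt{\frac{\gamma_{j+1}}{\gamma_j}}\quad(j<J-1).\tag{13}$$

By Lemma 1, the vectors $(-1)^jA^{1/2}\mathbf r_j/\sqrt{\gamma_j}$, $j<J$, have norms $\approx1$ and consecutive inner products $\approx0$. Taking them in order, project each orthogonally to its already modified predecessor and normalize it. Call the results $\mathbf v_j$. By the triangle inequality for angles, the corrections accumulate additively, so they are $\approx0$. Hence the recurrence in (11) holds for $j<J-1$ with $\mathbf e_j\approx0$.

By (12) and Lemma 1, the component of $(A-\alpha_{J-1})\mathbf v_{J-1}-\beta_{J-2}\mathbf v_{J-2}$ along $\mathbf v_{J-1}$ is $\approx0$. Call this component $\mathbf e_{J-1}$, and write the remainder as $\beta_{J-1}\mathbf v_J$ with $\beta_{J-1}\ge0$ and $\|\mathbf v_J\|=1$. For $j\ge J$, continue the recurrence with $\alpha_j=\langle A\mathbf v_j,\mathbf v_j\rangle$ and $\mathbf e_j=0$, stopping only if some $\beta_j$ vanishes. Consecutive vectors remain orthogonal.

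To bound the coefficients, put $\zeta_j=\beta_{j-1}\beta_j\langle\mathbf v_{j-1},\mathbf v_{j+1}\rangle$, with $\zeta_0=0$. Computing $\langle A\mathbf v_j,\mathbf v_{j+1}\rangle$ in two ways gives
$$|\zeta_{j+1}-\zeta_j|\le\beta_j(\|\mathbf e_j\|+\|\mathbf e_{j+1}\|).$$
The right side is $\approx0$ for $j<J$ and vanishes afterwards. So all $\zeta_j\approx0$. The identity
$$\|A\mathbf v_j-\mathbf e_j\|^2=\beta_{j-1}^2+\alpha_j^2+\beta_j^2+2\zeta_j$$
now gives $|\alpha_j|,\beta_j\le2$. Thus Proposition 1 applies with $\varepsilon_1=n^C\varepsilon$.

Let $\tilde\mu$ be $\gamma_0$ times the spectral measure of $T$ at the coordinate vector with index $0$. By (12) and (13), the polynomials $(-1)^jp_j/\sqrt{\gamma_j}$, $j<J$, are its orthonormal polynomials, and $p_J$ is orthogonal to them. This is (8). The other assertions follow from Proposition 1, since $\sqrt{\gamma_0}\,\mathbf v_0\approx A^{1/2}\mathbf y$.

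(b) Let $\tilde{\mathbf r}_j,\tilde{\mathbf d}_j$ be the exact iterates, with $\tilde{\mathbf d}_J$ also defined by (2). They obey the bounds of Lemma 1, whose proof does not involve the dimension. Write $\simeq$ for equality up to $n^C\varepsilon^3$.

Fix $i$, and let $Z_j$ be the matrix whose two columns are the $i$-th blocks of $\tilde{\mathbf r}_j$ and $\tilde{\mathbf d}_j$. Then
$$Z_{j+1}\simeq Z_jM_j^T,\qquad M_j=\begin{pmatrix}1&-a_j\sigma_i\\1&\gamma_{j+1}/\gamma_j-a_j\sigma_i\end{pmatrix},\qquad\det M_j=\frac{\gamma_{j+1}}{\gamma_j}.$$
The exterior product of the two columns vanishes for $j=0$. At each step it is multiplied by $\det M_j$, up to an error $\simeq0$. Products of consecutive determinants telescope and are at most $n^2$. Hence the exterior product stays $\simeq0$.

Its norm is the product of the two singular values of $Z_j$, and so bounds the smaller eigenvalue of $Z_j^TZ_j$. Therefore $Z_j^TZ_j\simeq z_jz_j^T$ for some $z_j\in\mathbb R^2$. We take $z_0=\langle\mathbf y,\phi_i\rangle(1,1)^T$. It follows that
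$$z_{j+1}z_{j+1}^T\simeq(M_jz_j)(M_jz_j)^T.$$
For real vectors, $\min_\pm\|z\pm z'\|^2\le\sqrt2\,\|zz^T-z'z'^T\|_{HS}$. Choosing the signs of $z_1,z_2,\dots$ successively, we obtain
$$\|z_{j+1}-M_jz_j\|\le n^C\varepsilon^{3/2}.$$

Do this for every $i$, and use the two entries of $z_j$ as the $\phi_i$-coordinates of $\mathbf r_j$ and $\mathbf d_j$. Put $\mathbf c_{j+1}=\mathbf c_j+a_j\mathbf d_j$. The vector relations in (2) hold with errors at most $n^C\varepsilon^{3/2}\le\varepsilon$. The scalar relations hold because
$$\langle\mathbf r_j,A\mathbf r_j\rangle\simeq\langle\tilde{\mathbf r}_j,\tilde A\tilde{\mathbf r}_j\rangle,\qquad\|A\mathbf d_j\|^2\simeq\|\tilde A\tilde{\mathbf d}_j\|^2.$$
The last claim follows by applying (9) to both runs. □

## 4 Error Bounds for a Priori Chosen Iterations

This section shows that every run contains a good iterate, whose index may depend on $f_\rho$. The argument is deterministic. Since $r\ge1/2$, we regard $f_\rho$ as an element of $\mathscr H_K$. Fix $k=\lceil2r\rceil$ and $\lambda\in[1/n,1]$, and put
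$$|f|_\lambda=\|(\hat L+\lambda I)^{1/2}f\|_K,\qquad\omega(t)=\Big(1+\frac t{k\lambda}\Big)^{-k},\qquad\xi=S^*(\mathbf y-Sf_\rho),$$
$$\Xi=|\omega(\hat L)^{1/2}f_\rho|_\lambda+\|(\hat L+\lambda I)^{-1/2}\xi\|_K+n^{-1/2}.$$

**Theorem 4** *Suppose that $m\ge2k$ and*
$$\log\det\Big(I+\frac{400k^2}{\lambda m^2}A\Big)\le\frac{\min\{m,b\}}{64}.\tag{14}$$
*Then every $b$-bit run with budget $m$ has an integer index $j\le J$ with $|f_j-f_\rho|_\lambda\lesssim\Xi$.*

We need two lemmas. For a polynomial $p$ with $p(0)=1$, define
$$\mathscr G(p)=\int\frac{1-p(t)^2}t\,d\tilde\mu(t).$$
The integrand is a polynomial, so mass of $\tilde\mu$ at or slightly below zero causes no difficulty. Let $q_\tau(t)=(1-p_\tau(t))/t$.

**Lemma 2** *Let $0<\tau\le J$. All zeros of $p_\tau$ are real and positive. If $t_1$ is the smallest, then*
$$\int\frac{p_\tau(t)^2}{t_1-t}\,d\tilde\mu\ge0,\qquad\|\mathbf y-Sf_\tau\|^2\approx\|\mathbf y\|^2-\mathscr G(p_\tau).\tag{15}$$
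*Moreover, $p_J$ maximizes $\mathscr G$ among polynomials of degree at most $J$ with value $1$ at $0$.*

*Proof* Let $\tau=j+\alpha$. By (12), $p_{j+1}$ is a multiple of the characteristic polynomial of the leading block of $T$ of order $j+1$. By (13), this block equals $YY^T$, where $Y$ is lower bidiagonal with diagonal $a_i^{-1/2}$ and subdiagonal $(\gamma_{i+1}/(\gamma_ia_i))^{1/2}$. So the block is positive definite. Replacing $a_j$ by $\alpha a_j$ turns $p_{j+1}$ into $p_\tau$, which proves the claim about zeros.

The polynomial $p_\tau/(t_1-t)$ is therefore a positive multiple of $p_j$ plus terms of lower degree. With (8), this gives the inequality in (15).

Next, $q_\tau=\sum_{i<j}a_iw_i+\alpha a_jw_j$ and $w_i=\gamma_i\sum_{l\le i}p_l/\gamma_l$. By (8),
$$\mathscr G(p_\tau)=\int q_\tau(1+p_\tau)\,d\tilde\mu=\sum_{i<j}a_i\gamma_i+(2\alpha-\alpha^2)a_j\gamma_j.$$
Comparison with (9) completes the proof of (15).

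Finally, if $\deg h<J$, then $\mathscr G(p_J)-\mathscr G(p_J+th)=\int th^2\,d\tilde\mu$. This is nonnegative because the leading block of order $J$ is positive definite. □

**Lemma 3** *For $\theta>0$ and $l\in\mathbb N$ there is a polynomial $F_{l,\theta}$ of degree $l$, with positive zeros and $F_{l,\theta}(0)=1$, such that*
$$F_{l,\theta}(t)^2\le\big(1+l^2t/(3\theta)\big)^{-1},\qquad0\le t\le\theta.$$

*Proof* Let $l'=2l+1$ and $F(\theta\sin^2x)=\sin(l'x)/(l'\sin x)$. Its zeros are $\theta\sin^2(i\pi/l')$ for $1\le i\le l$. Put $u=l'^2t/\theta$. If $u\ge2$, then $F^2\le1/u\le(1+u/2)^{-1}$. The first zero corresponds to a value of $u$ in $[4,\pi^2]$, so $0\le F\le1-u/10$ for $u\le2$. Since $l'^2/10\ge l^2/3$, the bound follows. □

*Proof of Theorem 4.* Let $\Phi(f)=\|\mathbf y-Sf\|^2$. Call $\tau$ *good* if $|f_\tau-f_\rho|_\lambda\lesssim\Xi$.

*Step 1. A criterion.* We claim that $\tau$ is good if
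$$q_\tau(0)\le2/\lambda\qquad\text{and}\qquad\Phi(f_\tau)-\Phi(f_\rho)\lesssim\Xi\big(\Xi+|f_\tau-f_\rho|_\lambda\big).\tag{16}$$
By (7), (10) and Lemma 1, there are weights $\kappa_{\tau i}\ge0$, indexed by the integers $0\le i<\tau$, such that
$$q_\tau=\sum_i\kappa_{\tau i}(1-tq_i),\qquad\mathbf c_\tau\approx\sum_i\kappa_{\tau i}(\mathbf y-A\mathbf c_i).$$
Their sum is $q_\tau(0)$, which increases with $\tau$. Induction gives $0\le q_\tau\le2/\lambda$ and $1/2\le p_\tau\le1$ on $[0,\lambda/4]$.

Let $\Pi$ denote the spectral projection of $A$, or of $\hat L$, for this interval. The numbers $\Delta_\tau=\|\Pi(\mathbf c_\tau-q_\tau(A)\mathbf y)\|$ satisfy
$$\Delta_\tau\le\tfrac12\max_{i<\tau}\Delta_i+n^C\varepsilon.$$
Hence $\Delta_\tau\approx0$, and
$$\Pi(f_\tau-f_\rho)\approx\Pi\big(q_\tau(\hat L)\xi-p_\tau(\hat L)f_\rho\big).$$
Since $\omega\gtrsim1$ on $[0,\lambda/4]$, we get $\sqrt\lambda\,\|\Pi(f_\tau-f_\rho)\|_K\lesssim\Xi$. Also $\sqrt\lambda\,\|(I-\Pi)f\|_K\le2\|Sf\|$ for every $f\in\mathscr H_K$. Therefore
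$$|f_\tau-f_\rho|_\lambda^2\lesssim\Xi^2+\|S(f_\tau-f_\rho)\|^2=\Xi^2+\Phi(f_\tau)-\Phi(f_\rho)+2\langle\xi,f_\tau-f_\rho\rangle_K.$$
The last term is at most $2\Xi|f_\tau-f_\rho|_\lambda$, so the claim follows.

*Step 2. Reduction to $\mathscr G$.* Let $\varphi(t)=(1-\omega(t))/t$ for $t>0$, and $\varphi(t)=1/\lambda$ for $t\le0$. Its supremum and its Lipschitz constant are at most $\lambda^{-2}$. Suppose that
$$\mathscr G(p_\tau)\ge\int\varphi\,d\tilde\mu.\tag{17}$$
Then (15) and Theorem 3(a) give $\Phi(f_\tau)\le\langle\mathbf y,\omega(A)\mathbf y\rangle+1/n$. Expanding $\mathbf y=Sf_\rho+(\mathbf y-Sf_\rho)$ and using $\omega\le1$, we find
$$\Phi(f_\tau)-\Phi(f_\rho)\le\langle f_\rho,\hat L\,\omega(\hat L)f_\rho\rangle_K+2\langle\omega(\hat L)f_\rho,\xi\rangle_K+1/n\lesssim\Xi^2.$$
So (17) implies the second condition in (16).

*Step 3. The case $q_J(0)\ge1/\lambda$.* Let $q_\tau(0)\in[1/\lambda,2/\lambda]$, and let $t_1,t_2,\dots$ be the zeros of $p_\tau$ in increasing order. Then $\sum_it_i^{-1}=q_\tau(0)$. Following Nemirovskii [18], we use the inequality in (15) to write
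$$\mathscr G(p_\tau)\ge\int\frac{1-\psi(t)}t\,d\tilde\mu,\qquad\psi(t)=\Big(1-\frac t{t_1}\Big)\prod_{i>1}\Big(1-\frac t{t_i}\Big)^2.$$
We have $\psi(t)\ge1+|t|/\lambda$ for $t<0$. On $[0,t_1]$ we have $\psi(t)\le e^{-t/\lambda}\le\omega(t)$, and beyond $t_1$ we have $\psi\le0$. Thus (17) holds, and $\tau$ is good.

To obtain an integer index, choose $\tau=j+\alpha$ with $q_\tau(0)=1/\lambda$. If $\alpha\ge1/2$, then $q_{j+1}(0)\le2/\lambda$, so $j+1$ is good. Otherwise both $j+\alpha$ and $j+2\alpha$ are good. Then $j$ is good too, because $f_j=2f_{j+\alpha}-f_{j+2\alpha}$.

*Step 4. The case $q_J(0)<1/\lambda$.* We show that $J$ is good. If $\gamma_J<n^{-2}$, then $\|S^*(\mathbf y-Sf_J)\|_K\le2/n$ by Lemma 1. By convexity of $\Phi$,
$$\Phi(f_J)-\Phi(f_\rho)\le\tfrac4n\|f_J-f_\rho\|_K\le4n^{-1/2}|f_J-f_\rho|_\lambda,$$
and (16) holds.

Otherwise $J=m$. By Lemma 2, it suffices to find a polynomial $P$ of degree at most $m$ with $P(0)=1$ and $\mathscr G(P)\ge\int\varphi\,d\tilde\mu$. We place multiple zeros at the large eigenvalues, a device familiar from [8,19]. Let $l=\lfloor m/(2k)\rfloor$ and $\theta=\lambda l^2/3$, and set
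$$P(t)=F_{l,\theta}(t)^k\prod_{\sigma_i>\theta/2}\Big(1-\frac t{\sigma_i}\Big)^{n_i},\qquad n_i=\Big\lceil\frac{2m\log(8\sigma_i/\theta)}{\log(1/\delta)}\Big\rceil+1.$$
We have $\log(1/\delta)\ge b/15$ and $8/\theta\le400k^2/(\lambda m^2)$. Hence (14) gives
$$\sum_in_i\le\Big(\frac{30m}b+2\Big)\log\det(I+8A/\theta)\le\frac m2,$$
and $\deg P\le m$.

We check that $(1-P^2)/t\ge\varphi$ on the support of $\tilde\mu$.

- On $[0,\theta]$, every factor $1-t/\sigma_i$ has modulus at most $1$. So $P^2\le(1+t/\lambda)^{-k}\le\omega$.
- The previous bound implies $2|P'(0)|\ge1/\lambda$. As all zeros of $P$ are positive, $P(t)^2\ge1+|t|/\lambda$ for $t<0$.
- A point $t>\theta$ of the support lies within $\delta$ of some $\sigma_i>\theta/2\ge\sqrt\delta$. Chebyshev's growth bound gives $|F_{l,\theta}(t)|\le(4t/\theta)^l$, and each linear factor has modulus at most $2t/\theta$. Hence $|P(t)|\le(8\sigma_i/\theta)^m\delta^{n_i/2}\le\delta^{1/2}$. Finally, $\delta\le(1+2n)^{-k}\le\omega(t)$.

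This proves (17) for $\tau=J$ and completes the proof. □

## 5 Proving Main Results

We use two known statistical estimates. Put $\mathscr A=(n\sqrt\lambda)^{-1}+\sqrt{\mathscr N(\lambda)/n}$.

**Lemma 4** ([4,10]; see also [16, Lemma 4]) *For $\lambda>0$ and $0<\eta<1$, each of the following holds with confidence $1-\eta$:*
$$\mathscr Q:=\|(L_K+\lambda I)(\hat L+\lambda I)^{-1}\|^{1/2}\lesssim(1+\mathscr A/\sqrt\lambda)\log(2/\eta),$$
$$\mathscr P:=\|(L_K+\lambda I)^{-1/2}\xi\|_K\lesssim\mathscr A\log(2/\eta),\qquad\mathscr R:=\|\hat L-L_K\|_{HS}\lesssim n^{-1/2}\log(2/\eta).$$

**Lemma 5** ([5], [16, Section 5]) *For any functions $f_0,\dots,f_J$ determined by $D_1$, with $J\le n$,*
$$E\big[\|\pi f_{m^*}-f_\rho\|_\rho^2\,\big|\,D_1\big]\le3\min_{j\le J}\|\pi f_j-f_\rho\|_\rho^2+C\,\frac{\log N}N.$$

The cited argument is a Bernstein inequality with a union bound, and it uses only the number of candidates. The tolerance in Definition 2 adds $2/N$.

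*Proof of Theorem 1.* Let $B=\min\{m,b\}$ and
$$\lambda=\max\big\{n^{-1/(2r+s)},\ C_1/\Lambda(m,b)\big\},$$
where $C_1$ is a large constant. We may assume $\lambda\le1$ and $m\ge2k$, since otherwise (5) is trivial.

*Step 1. Verifying (14).* Let $t=\lambda m^2/(400k^2)$. Expanding in principal minors and using Fredholm's series,
$$E\det(I+A/t)=\sum_j\binom nj(nt)^{-j}E\det[K(x_i,x_{i'})]_{i,i'\le j}\le\det(I+L_K/t).$$
By (4) and the choice of $C_1$,
$$\log\det(I+L_K/t)=\int_t^\infty\mathscr N(u)\frac{du}u\le\frac{C_0}st^{-s}\le\frac B{128}.$$
By Markov's inequality, (14) fails with probability at most $e^{-B/128}$. This is at most $1/n$ if $B=b$, and it is $\lesssim\Lambda(m,b)^{-2r}$ if $B=m$. In both cases it is $\lesssim\lambda^{2r}$.

*Step 2. Bounding the error.* Write $f_\rho=L_K^{r-1/2}g$ with $\|g\|_K\le R$. Since $k\ge2r$, we have $\sup_{t\ge0}(t+\lambda)^r\omega(t)^{1/2}\lesssim\lambda^r$.

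For $r\le3/2$, use the Cordes inequality $\|U^\alpha V^\alpha\|\le\|UV\|^\alpha$, valid for positive operators and $0\le\alpha\le1$. It gives
$$|\omega(\hat L)^{1/2}f_\rho|_\lambda\lesssim\lambda^r\mathscr Q^{2r-1}.$$
For $r>3/2$, use $\|L_K^{r-1/2}-\hat L^{r-1/2}\|_{HS}\le(r-1/2)\mathscr R$. It bounds the same quantity by a multiple of $\lambda^r+\mathscr R$. The Cordes inequality also gives
$$\|(\hat L+\lambda I)^{-1/2}\xi\|_K\le\mathscr Q\mathscr P,\qquad\|f\|_\rho\le\mathscr Q|f|_\lambda\quad(f\in\mathscr H_K).$$

Our choice of $\lambda$ ensures $\mathscr A+n^{-1/2}\lesssim\lambda^r\le\sqrt\lambda$. By Lemma 4, each moment of $\mathscr Q$, $\mathscr P/\lambda^r$ and $\mathscr R/\lambda^r$ is bounded by a constant. Hence $E[\mathscr Q^2\Xi^2]\lesssim\lambda^{2r}$.

Truncation does not increase the error and keeps its square at most $4$. So Theorem 4 and Step 1 give
$$E\min_j\|\pi f_j-f_\rho\|_\rho^2\lesssim\lambda^{2r}.$$
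Lemma 5 now yields (5). □

For the lower bound we need a small set of points that behaves like an interval once it is blurred. The following proposition is proved in the appendix.

**Proposition 2** *Let $m,L\in\mathbb N$ and $B=\min\{m,L\}$. There are a finite set $X\subset[cm^{-2},2]$ and integers $\nu_x\ge1$, $x\in X$, with*
$$|X|\lesssim\min\{m,Bm^{s/2}\},\qquad\sum_{x\in X}x^s\lesssim B,\qquad\sum_{x\in X}\frac{\nu_x}{m^2x}\lesssim1,\tag{18}$$
*and with the following property. Whenever numbers $t_x$ satisfy $|t_x/x-1|\le c/m$, there are sets $Z_x\subset[t_x,t_x+e^{-L}]\cap[x/2,2x]$ of cardinality $\nu_x$ such that*
$$|p(0)|\lesssim\max_{x\in X}\max_{z\in Z_x}|p(z)|\qquad\text{for all polynomials }p\text{ of degree at most }2m.\tag{19}$$
*The constants depend only on $s$.*

*Proof of Theorem 2.* Apply Proposition 2 with $L=\lceil3b\rceil$. Then $B\asymp\min\{m,b\}$ and $e^{-L}\le\varepsilon^3$. Write $\Lambda=\Lambda(m,b)$.

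*Step 1. The distribution.* Let $\mathscr X=X$, $d=|X|$ and $\theta=c_1B^{-1/s}$. By (18), we can choose $c_1\le1$ so that $\sum_x(\theta x)^s\le\min\{C_0,1/2\}$. Then $\sum_x\theta x\le1/2$. Hence there is a probability vector with $\rho_x\ge\max\{\theta x,1/(2d)\}$, which we take as $\rho_X$.

Let $K(x,x)=\theta x/\rho_x\le1$, and let $K(x,x')=0$ for $x\ne x'$. The eigenvalues of $L_K$ are the numbers $\theta x\gtrsim1/\Lambda$. Condition (4) holds because $u/(u+\lambda)\le(u/\lambda)^s$.

Let $y=f_\rho(x)\ge0$, where
$$\rho_xf_\rho(x)^2=c_2\Lambda^{-2r}\frac{\nu_x}{m^2x}.$$
By (18), $\|L_K^{-r}f_\rho\|_\rho^2\lesssim c_2$ and $f_\rho^2\lesssim c_2d/\Lambda\lesssim c_2$. For small $c_2$ we therefore have (3) and $|f_\rho|\le1/2$.

*Step 2. The sample.* Let $\hat\rho_x$ be the frequency of $x$ in $D_1$. We have
$$dm^2\lesssim(Bm^2)^{1+s/4}\lesssim\Lambda^{1+s/4}\le N^{(1+s/4)/(1+s)}.$$
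Chernoff's bound shows that $|\hat\rho_x/\rho_x-1|\le\min\{c/m,1/2\}$ for all $x$, except with probability at most $2d\exp(-c'n/(dm^2))$. This is below $1/2$ for $N\ge N_0$.

Fix a sample outside the exceptional event, and put $t_x=x\hat\rho_x/\rho_x$. The normalized indicator of the observations at $x$ is an eigenvector of $A$ with eigenvalue $\theta t_x$. The squared coordinate of $\mathbf y$ along it is $\hat\rho_xf_\rho(x)^2$. All other coordinates of $\mathbf y$ vanish.

*Step 3. The run.* Replace each eigenvalue $\theta t_x$ by the block $\operatorname{diag}(\theta z:z\in Z_x)$, and divide its squared coordinate equally among the $\nu_x$ new coordinates. This gives $(\tilde A,\tilde{\mathbf y})$ as in Theorem 3(b).

Let $p$ have degree at most $m$ with $p(0)=1$. Apply (19) to $p(\theta z)F_{m,4}(z)$. By Lemma 3,
$$1\lesssim\max_x\max_{z\in Z_x}\frac{p(\theta z)^2}{m^2x}\lesssim\Lambda^{2r}\|p(\tilde A)\tilde{\mathbf y}\|^2.$$
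Since $\Lambda^{-2r}\ge1/N$, the run supplied by Theorem 3(b) satisfies $\|S(f_j-f_\rho)\|^2\gtrsim\Lambda^{-2r}$ for every $j\le J$. As $\hat\rho_x\le2\rho_x$, the same bound holds for $\|f_j-f_\rho\|_\rho^2$.

If truncation changes $f_j$ at some point, then $\|\pi f_j-f_\rho\|_\rho^2\ge1/(8d)\gtrsim\Lambda^{-2r}$. So the bound also holds after truncation. □

## 6 Appendix

It remains to prove the two propositions.

*Proof of Proposition 1.* Let $z=t+i\eta$ with $\eta=\varepsilon_1^{1/4}$. Put $G=(T-z)^{-1}$ and $H=(A-z)^{-1}$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. We first show that
$$|G_{jj}-\langle\mathbf v_j,H\mathbf v_j\rangle|\lesssim\varepsilon_1\eta^{-3}=\eta\qquad\text{for all }j.\tag{20}$$

Set $\beta_{-1}=1$. If there is a last index $j$, also set $\beta_j=1$. These conventions do not affect (11). Consider the scalar recurrence
$$\beta_{j-1}\psi_{j-1}+(\alpha_j-z)\psi_j+\beta_j\psi_{j+1}=0.$$
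Let $u$ be its solution with $u_{-1}=0$ and $u_0=1$. Let $u'$ be the solution with $u'_{-1}=-1$ and $u'_j=G_{j0}$. The latter is square summable, or vanishes just beyond the last index. The standard formulas [24, Chapter 1] are
$$\beta_j(u_ju'_{j+1}-u_{j+1}u'_j)=1,\qquad G_{ij}=u_iu'_j\quad(i\le j).$$
Consequently,
$$|u_iu'_j|\le1/\eta\quad(i\le j),\qquad|\beta_ju_{j+1}u'_j|\le3/\eta.\tag{21}$$

For a solution $\psi$, define a vector and a quadratic form by
$$\mathbf w_j=\beta_j(\psi_j\mathbf v_{j+1}-\psi_{j+1}\mathbf v_j),\qquad W_j(\psi)=\langle\mathbf w_j,H\mathbf w_j\rangle+\beta_j\psi_j\psi_{j+1}.$$
By (11) and the orthogonality of consecutive vectors,
$$\mathbf w_j-\mathbf w_{j-1}=\psi_j\big((A-z)\mathbf v_j-\mathbf e_j\big),\qquad\langle\mathbf w_j+\mathbf w_{j-1},\mathbf v_j\rangle=\beta_{j-1}\psi_{j-1}-\beta_j\psi_{j+1}.$$
Since $H$ is symmetric, $W_j$ is almost conserved:
$$W_j(\psi)-W_{j-1}(\psi)=-\psi_j\langle\mathbf w_j+\mathbf w_{j-1},H\mathbf e_j\rangle.\tag{22}$$

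Write $W_j(\cdot,\cdot)$ for the associated symmetric bilinear form. We have $W_{-1}(u)=0$ and $W_{-1}(u,u')=-1/2$. Also $W_j(u')$ vanishes at the last index or tends to $0$. Sum (22) from the left for $u$ and for the pair $(u,u')$, and from the right for $u'$. With (21) and $\|H\|\le1/\eta$, this gives
$$|u_j'^2W_j(u)|+|u_j^2W_j(u')|\lesssim\varepsilon_1\eta^{-3},\qquad|W_j(u,u')+1/2|\lesssim\varepsilon_1\eta^{-2}.$$
The solution $\psi=u'_ju-u_ju'$ has $\psi_j=0$ and $\mathbf w_j=\mathbf v_j$. Hence
$$\langle\mathbf v_j,H\mathbf v_j\rangle=W_j(\psi)=u_j'^2W_j(u)-2G_{jj}W_j(u,u')+u_j^2W_j(u'),$$
and (20) follows.

Now let $t$ lie in the spectrum of $T$. Choose $g\ne0$ with $\|(T-t)g\|\le\eta\|g\|$. Let $M=\lceil1/\eta\rceil$ and $\chi_l(j)=(1-|j-l|/M)_+$ for $l\in\mathbb Z$. We have
$$\sum_l\chi_l(j)^2\asymp M,\qquad\sum_l(\chi_l(j+1)-\chi_l(j))^2=2/M.$$
Therefore $\sum_l\|(T-t)\chi_lg\|^2\lesssim\eta^2\sum_l\|\chi_lg\|^2$. So some unit vector $g'$, supported on at most $2M$ indices, satisfies $\|(T-t)g'\|\lesssim\eta$.

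The operator $\operatorname{Im}G=\eta((T-t)^2+\eta^2)^{-1}$ is positive. Jensen's inequality bounds its quadratic form at $g'$ from below, and its trace on the support of $g'$ bounds it from above:
$$1/\eta\lesssim g'^T(\operatorname{Im}G)g'\le2M\sup_j\operatorname{Im}G_{jj}.$$
With (20), this gives $1\lesssim\eta/\operatorname{dist}(t,\operatorname{spec}A)^2+\eta$. For small $\varepsilon_1$, the distance is therefore $\lesssim\sqrt\eta=\varepsilon_1^{1/8}$.

Both spectra now lie in $[-2,2]$, so we may cut $\varphi$ off outside $[-3,3]$. Convolution with the Poisson kernel of width $\eta$ changes $\varphi$ by $O(\sqrt\eta)$ uniformly. For the convolved function, the difference to be estimated equals
$$\frac1\pi\int\varphi(t)\operatorname{Im}\big(G_{00}-\langle\mathbf v_0,H\mathbf v_0\rangle\big)\,dt,$$
which is $O(\eta)$ by (20). □

*Proof of Proposition 2.* We use equally spaced clusters in windows that shrink towards zero. Dyadic windows were used in [17]. To obtain the sharp exponent, we let their relative lengths decrease near zero, in the spirit of [6].

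*Step 1. Construction.* Put $\bar m=2m$, $\sigma=s/4$ and $x_0=(10\bar m)^{-2}$. As long as $x_i\le1/2$, define
$$R_i=\max\{c_0x_i^{1+\sigma},\sqrt{x_0x_i}\},\qquad x_{i+1}=x_i+R_i,\qquad l_i=\big\lceil C_3\bar mR_i/\sqrt{x_i}\,\big\rceil.$$
The constants $c_0\le1/12$ and $C_3$ are chosen in Step 3. Note that
$$R_0=x_0,\qquad R_i\le\min\{x_i,1/12\},\qquad\bar mR_i/\sqrt{x_i}\ge1/10.$$
The windows are the intervals $[x_i,x_{i+1}]$, with parameters $l_i$, and one more window $[1,2]$, with parameter $\bar m+1$.

Consider a window of length $R$ and parameter $l$. Put $h=\min\{l,L\}$ and $\nu=\lceil l/h\rceil$, so that $l\le h\nu\le2l$. Divide the window into $h$ equal cells. Place their midpoints in $X$, each with $\nu_x=\nu$.

We have $h\lesssim B$. Since $x_{i+1}\le2x_i$, sums of the form $\sum_iR_ix_i^\beta$ are comparable to the corresponding integrals. Using also $R_i\ge c_0x_i^{1+\sigma}$, we get
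$$\sum_i1\lesssim x_0^{-\sigma},\qquad\sum_ix_i^s\lesssim1,\qquad\sum_il_i\lesssim m,\qquad\sum_i\frac{l_i}{x_i}\lesssim\frac m{\sqrt{x_0}}\lesssim m^2.$$
These bounds imply (18).

For $x\in X$ we have $R/h\ge R/l\gtrsim\sqrt x/m$. So the hypothesis on $t_x$, with $c$ small, gives $|t_x-x|\le R/(8h)$. Define
$$Z_x=\{t_x+jRe^{-h}/(8\nu):\ 0\le j<\nu\}.$$
This set lies in the cell of $x$. If $\nu>1$, then $h=L$. Hence $Z_x$ has the required location.

*Step 2. Interpolation in one window.* Nodes in the $i$-th and $i'$-th cells of a window are at least $|i-i'|R/(2h)$ apart. We apply the elementary bound
$$\prod_{1\le i'\le h,\ i'\ne i}\frac{|i-i'|}h\ge(2e)^{1-h}$$
between cells, and its analogue with $\nu$ in place of $h$ within a cell. For each of the $h\nu$ nodes $z$ of the window, this gives
$$\prod_{z'\ne z}|z-z'|\ge R^{h\nu-1}C^{-h\nu},$$
where $C$ is absolute. The factor $e^{-h(\nu-1)}$ from the cell of $z$ has been absorbed into $C^{-h\nu}$.

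Let $\deg p\le\bar m$ and $|p|\le1$ at all nodes. The Lagrange interpolant of $p$ on one window is then at most $C_1^l$ in modulus at every complex point within $3R$ of all its nodes, with $C_1\ge2$ absolute. On the window $[1,2]$ the interpolant equals $p$. Hence
$$|p(z)|\le C_1^{2\bar m}\qquad(|z|\le1).\tag{23}$$

Next let $t\in[x_i,x_{i+1}]$, or let $i=0$ and $t\in[0,x_0]$. All nodes of the $i$-th window are within $2R_i$ of $t$. Hermite's remainder formula on the circle $|z-t|=6R_i$ gives
$$|p(t)|\le C_1^{l_i}+2^{-l_i}\max_{|z-t|=6R_i}|p(z)|.\tag{24}$$

*Step 3. The maximum principle.* Let $a=1/2+\sigma\in(1/2,1)$. Using principal branches, define
$$U(z)=C_2\operatorname{Re}\Big(C'\sqrt{-z}-\frac{(-z)^a}{|\cos\pi a|}\Big).$$
This function is continuous on $\mathbb C$ and harmonic off $[0,\infty)$, and $U(t)=C_2t^a$ for $t\ge0$.

On the annulus $1/2\le|z|\le1$, the second term contributes positively near the positive axis. Elsewhere the first term dominates if $C'$ is large. So we can fix $C'$, and then $C_2\ge1$, such that $U\ge2\log C_1$ on the annulus.

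We have $|\nabla U(z)|\lesssim|z|^{-1/2}$ in the unit disc. For $t\le1/2$ and $z$ as in (24), it follows that
$$U(z)-U(t)\le C_4R_i/\sqrt{x_i},$$
where $C_4$ depends only on $s$. Indeed, if $x_i\ge12R_i$, the segment from $t$ to $z$ stays at distance at least $x_i/2$ from zero. Otherwise the increment is $\lesssim\sqrt{R_i}\lesssim R_i/\sqrt{x_i}$. We now choose
$$C_3=2C_4+10,\qquad c_0=\min\{1/12,\ (C_3\log C_1)^{-1}\}.$$

Let $V$ be the maximum of $\log|p|-\bar mU$ on the closed unit disc. This function is subharmonic off the positive axis. By (23), it is nonpositive on the annulus. So either $V\le0$, or $V$ is attained at some $t\in[0,1/2]$.

In the second case, the circle in (24) lies in the unit disc. By maximality,
$$\max_{|z-t|=6R_i}|p(z)|\le|p(t)|\exp\big(C_4\bar mR_i/\sqrt{x_i}\big)\le2^{l_i-1}|p(t)|.$$
Thus (24) gives $|p(t)|\le2C_1^{l_i}$. Moreover,
$$l_i\le1+C_3(c_0\bar mx_i^a+1/10),\qquad\bar mx_i^a\le\bar mt^a+1.$$
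Therefore $\log|p(t)|\le\bar mt^a+C\le\bar mU(t)+C$, which means that $V\le C$.

Since $U(0)=0$, in both cases $\log|p(0)|\le C$. This proves (19). □
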